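\documentclass[12pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{mathptmx}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\inter}{int}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\begin{document}

\title{Uniformly Stable Galerkin Spaces for Convex Families of Hermitian Saddle Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a well-posed Hermitian problem, for instance a saddle point problem, that depends affinely on parameters from a compact convex set. We prove that every subspace of dimension $n$ lies in a parameter-independent subspace of dimension at most $Fn$ on which the Galerkin method retains the uniform inf-sup constant of the continuous problem, up to any prescribed $\eps>0$. The factor $F$ depends only on the number of parameters and on $\eps$ relative to the norm of the operators. It is very large, so the result is an existence theorem. No definiteness is assumed. Stable spaces of product form are obtained for a vanishing $(2,2)$ block if the constraint is parameter-independent, or if the leading block is coercive on an infinite dimensional kernel. Convexity cannot be omitted: we give a curve of problems with condition number one for which no convergent Galerkin scheme is uniformly stable.

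\smallskip
\noindent{\bf Keywords:} Saddle point problems, Babu\v{s}ka-Brezzi theory, discrete inf-sup constants, parameter-robust discretization, reduced basis methods

\smallskip
\noindent{\bf Mathematics Subject Classification (2020):} 65N12, 65N30, 65J10, 47A12
\end{abstract}

\section{Introduction}
\label{intro}

Our subject is a family of problems in saddle point form, indexed by a parameter $\theta\in\Theta\subset\RR^d$: Find $x\in X=V\times Q$ with
\begin{equation}\label{M}
 \M(\theta)\,x=f,\qquad
 \M(\theta)=\begin{bmatrix}A(\theta)&B(\theta)^*\\ B(\theta)&-C(\theta)\end{bmatrix}.
\end{equation}
The Hilbert spaces $V$ and $Q$ are real or complex and are identified with their duals. All operators are bounded, and $A(\theta)$, $C(\theta)$ are Hermitian. No sign condition is imposed.

The stability of the Galerkin method on a subspace $Z\subset X$ is measured by Babu\v{s}ka's constant \cite{babuska},
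\[
 \gamma(\M;Z)=\inf_{0\ne x\in Z}\ \sup_{0\ne y\in Z}\frac{|\langle \M x,y\rangle|}{\|x\|\,\|y\|},
 \qquad \gamma(\M)=\gamma(\M;X).
\]
For Hermitian $\M$, the number $\gamma(\M)$ is the distance from 0 to the spectrum. If $Z$ is finite dimensional, $\gamma(\M;Z)$ is the smallest modulus of a Ritz value.

Krendl, Simoncini and Zulehner \cite{KSZ} found the best lower bound for $\gamma$ in terms of the constants of Brezzi's theory \cite{brezzi}. They also obtained estimates for two time-periodic control problems that are uniform in the mesh size, the cost parameter and the frequency. Such estimates require a discretization that is stable for all parameters, see also \cite{MW}, and indefinite problems do not pass their stability on to subspaces. The examples in \cite{KSZ} have a special structure that secures it. There is a parameter-independent operator $\mathcal H$ with $\mathcal H^2=3I$ such that $\Re\langle\M(\theta)x,\mathcal Hx\rangle$ is coercive (on the kernel of the divergence in the Stokes case). Any subspace $U$ then becomes stable on being enlarged to $U+\mathcal HU$.

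We ask what remains true without such a structure. Suppose only that (\ref{M}) is uniformly well-posed. Is there one space $X_h$, containing a prescribed approximation space $U$ and of comparable dimension, on which the Galerkin method is stable for all $\theta$ simultaneously?

Answers are known in special situations. For one Hermitian operator it suffices to split $U$ by the positive and negative spectral projections, cf.\ \cite{LS}. All Galerkin schemes converge only for essentially coercive problems \cite{ACE}. The use of $\mathcal H$ is an instance of T-coercivity \cite{CC}. In reduced basis methods, enrichment by supremizers stabilizes problems whose leading block is coercive on all of $V$ \cite{RV,GV}, and aggregated spaces stabilize certain optimality systems \cite{NRMQ}. For general indefinite problems one gives up the Galerkin method and uses parameter-dependent test spaces or residual minimization \cite{MPR,DPW}. We know of no earlier result for the Galerkin method under the hypothesis of well-posedness alone.

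Our main result, Theorem~\ref{main}, answers the question for affine dependence on a convex parameter set. If $\|\M(\theta)\|\le1$ and $\gamma(\M(\theta))\ge\gamma$ on $\Theta$, then for every $\eps>0$ and every finite dimensional $U$ there is a space $X_h\supset U$ with
\begin{equation}\label{claim}
 \dim X_h\le F\dim U
 \quad\text{and}\quad
 \gamma(\M(\theta);X_h)\ge\gamma-\eps\quad\text{for all }\theta\in\Theta .
\end{equation}
The factor $F$ depends on $d$ and $\eps$ only. In particular it does not depend on $X$, which may itself be a large finite element space. The space $X_h$ need not have the form $V_h\times Q_h$; such spaces are constructed under additional assumptions in Theorem~\ref{mixed}. Without convexity the answer is negative, even if no bound on the dimension is requested.

The proof surrounds $U$ by layers in which the family is slowly deformed into one that involves only two operators and can be truncated. Gradual deformation is the idea behind Berg's technique \cite{berg} and Voiculescu's theorem on quasidiagonality and homotopy \cite{voiculescu}. The truncation is the Weyl-von Neumann argument, see \cite{halmos}. The deformation must be produced by actual vectors of $X$, and we select these as in the theory of the joint essential numerical range \cite{LP}. The difficulty is that a compression cannot change the sign of a semidefinite combination of the operators. We therefore need a deformation that respects this order and never destroys well-posedness. Lemma~\ref{ranktwo}, which appears to be new, shows that convexity always provides one.

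Sect.~\ref{general} contains the proof of (\ref{claim}). Product spaces and Brezzi's constants are treated in Sect.~\ref{product}, and nonconvex families in Sect.~\ref{obstruction}. In Sect.~\ref{applications} the main result is applied to parameter-dependent norms and to reduced bases. Concluding remarks follow, and one localization estimate is proved in the appendix.

\section{The general Hermitian case}
\label{general}

The block structure plays no role in this section, and $X$ is a Hilbert space of any dimension. Let $\cS$ be a real vector space of Hermitian operators on $X$ with $I\in\cS$ and $\dim\cS\le k$, equipped with the operator norm. A unit vector $y$ defines a functional $\omega_y\in\cS^*$ by $\omega_y(T)=\langle Ty,y\rangle$. For a closed subspace $Y$ let $W(Y)$ be the closure of
\[
 \{\omega_y:\ y\in Y,\ \|y\|=1\}.
\]
This is a compact subset of the unit ball of $\cS^*$, and its elements satisfy $\omega(I)=1$. By Carath\'eodory's theorem, each element of $\conv W(Y)$ is a convex combination of at most $k$ elements of $W(Y)$.

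We call $y$ and $y'$ \emph{$\cS$-orthogonal} if $\langle Ty,y'\rangle=0$ for all $T\in\cS$. Being $\cS$-orthogonal to a given vector amounts to at most $k$ linear conditions. Codimensions are always taken in $X$.

The first lemma provides a subspace $Y$ on which every element of $W(Y)$ can be approximated many times over.

\begin{lemma}\label{saturation}
Let $\delta>0$, $\rho\ge1$, and let $U$ have dimension $n\ge1$. There is a closed subspace $Y\subset U^\perp$ of codimension $r\le\rho^{(1+2/\delta)^k}n$ with the following property. For every $\omega\in W(Y)$, every closed subspace $Y'\subset Y$ with $\codim Y'\le\rho r$ contains a unit vector $y$ with $\|\omega_y-\omega\|\le\delta$.
\end{lemma}

\begin{proof}
Start with $Y_0=U^\perp$. If $Y_i$ does not have the property, there are $Y_{i+1}\subset Y_i$ with $\codim Y_{i+1}\le\rho\codim Y_i$ and $\omega_i\in W(Y_i)$ at distance at least $\delta$ from all elements of $W(Y_{i+1})$. The sets $W(Y_i)$ decrease, so the $\omega_i$ have mutual distances at least $\delta$. By comparison of volumes, the unit ball of $\cS^*$ contains at most $(1+2/\delta)^k$ such points. This bounds the number of steps.
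\end{proof}

Now let $\K\subset\cS$ be a nonempty compact convex set with
\begin{equation}\label{hyp}
 \|\M\|\le1\quad\text{and}\quad\gamma(\M)\ge\gamma\quad\text{for all }\M\in\K,
\end{equation}
and let $0<3\delta<\gamma$. We introduce two enlargements of $\K$ and a cone:
\begin{align*}
 \K_1&=\{\M-\mu I:\ \M\in\K,\ \mu\in\RR,\ |\mu|\le\gamma-2\delta\},\\
 \K_2&=\{\M+E:\ \M\in\K,\ E\in\cS,\ \|E\|\le\gamma-\delta\},\\
 \D&=\{tT:\ t\ge0,\ T\in\K_2\}.
\end{align*}
The set $\K_2$ is compact and convex, and it contains the ball of radius $\delta$ in $\cS$ around each point of $\K_1$. Its elements satisfy $\|T\|\le2$ and $\gamma(T)\ge\delta$. Hence $\D$ is a closed convex cone, and $\D\setminus\{0\}$ is a convex set of invertible operators.

\begin{lemma}\label{ranktwo}
Let $Y$ be a closed subspace of codimension $r$, and let $\dim X>2r$. There are functionals $\ell_1,\ell_2\in\conv W(Y)$ and operators $K_1,K_2\in\cS$ with $\langle K_iy,y\rangle\ge0$ for all $y\in Y$ such that the map
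\[
 \Phi(T)=\ell_1(T)K_1+\ell_2(T)K_2
\]
satisfies $\|\Phi(T)\|\le2\|T\|$ on $\cS$ and
\begin{equation}\label{homotopy}
 \gamma\big((1-t)T+t\,\Phi(T)\big)\ge\delta^2
 \quad\text{for all }T\in\K_1,\ t\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
Let $\cO$ be the closed convex cone of all $T\in\cS$ that are nonnegative on $Y$, and write $T\preceq T'$ for $T'-T\in\cO$. We have $I\in\inter\cO$ and $0\notin\inter\cO$. By the bipolar theorem, the dual cone $\cO^*$ consists of the nonnegative multiples of the elements of $\conv W(Y)$.

We construct a nonzero linear map with two representations, each having at most two terms:
\begin{equation}\label{two}
 \Phi=\sum_i\ell_i(\cdot)K_i=\sum_i f_i(\cdot)D_i,
 \qquad \ell_i\in\cO^*,\ K_i\in\cO,\ f_i\in\D^*,\ D_i\in\D .
\end{equation}

\emph{Case 1: some nonzero $D\in\D$ lies in $\cO$ or in $-\cO$.}
Suppose $D\in\cO$. The negative spectral subspace of $D$ meets $Y$ only in 0, so its dimension is at most $r$. Spectral projections depend continuously on an invertible Hermitian operator, so the same bound holds throughout $\D\setminus\{0\}$. An element of $\D\cap(-\inter\cO)$ would in addition have a positive spectral subspace of dimension at most $r$, contrary to $\dim X>2r$. Thus $\D$ and $-\inter\cO$ are disjoint. Separating them gives a nonzero $\ell\in\D^*\cap\cO^*$, and we take $\Phi=\ell(\cdot)D$. If $D\in-\cO$, the same argument for $-\D$ gives a nonzero $\ell\in\cO^*$ with $-\ell\in\D^*$, and we take $\Phi=\ell(\cdot)(-D)$.

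\emph{Case 2: $\D\cap\cO=\D\cap(-\cO)=\{0\}$.}
Consider all $\tau\ge1$ for which there are $D_1,D_2\in\D$ with
\begin{equation}\label{tau}
 \|D_1\|+\|D_2\|=1,\qquad D_2\preceq D_1,\qquad D_2\preceq\tau D_1 .
\end{equation}
This set contains 1 and is closed. It is also bounded. Otherwise we could let $\tau\to\infty$ and obtain a limit pair with $0\preceq D_1$, hence $D_1=0$, hence $D_2\preceq0$ and $D_2=0$. Let $\tau$ be the largest element, with a corresponding pair $D_1,D_2$. By maximality, the convex cone
\[
 \{(D_1'-D_2',\ \tau D_1'-D_2'):\ D_1',D_2'\in\D\}
\]
does not meet $\inter\cO\times\inter\cO$. So there are $\ell_1,\ell_2\in\cO^*$, not both zero, with
\[
 \ell_1(D_1'-D_2')+\ell_2(\tau D_1'-D_2')\le0\quad\text{for all }D_1',D_2'\in\D .
\]
Setting $D_1'=0$ or $D_2'=0$ shows that
\[
 f_1=\tau(\ell_1+\ell_2)\quad\text{and}\quad f_2=-(\ell_1+\tau\ell_2)
\]
belong to $\D^*$. Neither vanishes at $I$. The identity
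\[
 f_1(\cdot)D_1+f_2(\cdot)D_2=\ell_1(\cdot)\,(\tau D_1-D_2)+\ell_2(\cdot)\,\tau(D_1-D_2)
\]
and (\ref{tau}) now give (\ref{two}).

In both cases we may move scalar factors so that $\ell_i\in\conv W(Y)$ and $D_i\in\K_2$, with $K_i=0$ or $f_i=0$ for a missing term. Not all $f_i$ vanish, so we may multiply $\Phi$ by a positive number to achieve $\sum_i\|f_i\|=1$. Then $\|\Phi(T)\|\le2\|T\|$.

For $T\in\K_1$ the functional $f_i$ is nonnegative on the ball of radius $\delta$ around $T$, so $f_i(T)\ge\delta\|f_i\|$. By convexity, $(1-t)T+t\Phi(T)$ is an element of $\K_2$ multiplied by $1-t+t\sum_if_i(T)\ge\delta$. This proves (\ref{homotopy}).
\end{proof}

We keep $Y$ and $\Phi$ as in Lemma~\ref{ranktwo} and build a transition from $T$ to $\Phi(T)$. Put
\begin{equation}\label{numbers}
 L=\lceil102/\delta^2\rceil,\qquad N=L^2,\qquad p=\lceil49/\delta^2\rceil .
\end{equation}
Define
\[
 X_0=Y^\perp,\qquad X_{j+1}=\operatorname{span}\{Tx:\ T\in\cS,\ x\in X_j\}.
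\]
These spaces increase, and $\dim X_j\le k^jr$. The space $X$ is the orthogonal sum of the \emph{layers}
\[
 X_0,\quad X_1\ominus X_0,\quad\dots,\quad X_N\ominus X_{N-1},\quad X_N^\perp ,
\]
numbered from 0 to $N+1$. Every $T\in\cS$ is block tridiagonal with respect to them, because it is Hermitian. Let $c$ and $s$ be the operators that multiply layer $j$ by
\[
 c_j=\cos\Big(\frac\pi2\min\{j/N,1\}\Big)\quad\text{and}\quad
 s_j=\sin\Big(\frac\pi2\min\{j/N,1\}\Big).
\]
Then $s$ vanishes on $X_0$, and $c$ and $I-s$ have their ranges in $X_{N-1}$. With the orthogonal projection $\Pi$ onto $Y$ we set
\[
 R_i=\Pi K_i\Pi+\frac{\delta^2}{16}I,\qquad
 \Psi(T)=\ell_1(T)R_1+\ell_2(T)R_2,\qquad
 \Lambda(T)=cTc+s\Psi(T)s .
\]
The operators $R_1$ and $R_2$ are positive definite, and $\Lambda$ is linear in $T$.

\begin{lemma}\label{layer}
There is a subspace $Z\supset X_N$ with $\dim Z\le2pk^Nr$ such that $\gamma(\Lambda(T);Z)>0$ for all $T\in\K_1$.
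\end{lemma}

\begin{proof}
Let $T\in\K_1$. Since $c$ and $s$ vary slowly, (\ref{homotopy}) implies
\begin{equation}\label{loc}
 \|(cTc+s\Phi(T)s)x\|\ge\tfrac12\delta^2\|x\|\quad\text{for all }x\in X;
\end{equation}
the details are given in the appendix. We have $s=\Pi s=s\Pi$ and $|\ell_i(T)|\le2$. So the operator in (\ref{loc}) differs from $\Lambda(T)$ by at most $\delta^2/4$, and
\begin{equation}\label{lower}
 \|\Lambda(T)x\|\ge\tfrac14\delta^2\|x\|\quad\text{for all }x\in X .
\end{equation}
Moreover, $\Psi(T)X_{N-1}\subset X_N$. Therefore the range of
\[
 \Lambda(T)-\Psi(T)=cTc-(I-s)\Psi(T)s-\Psi(T)(I-s)
\]
is contained in $X_N$.

The operator $G=R_1+R_2=\Pi\Phi(I)\Pi+\frac{\delta^2}{8}I$ is positive definite with $\|G\|\le3$. In the inner product $\langle G\,\cdot,\cdot\rangle$, with norm $\|\cdot\|_G$, the operator $S=G^{-1}R_1$ is Hermitian with spectrum in $[0,1]$. Partition $[0,1]$ into $p$ intervals of length $1/p$, with midpoints $\lambda_a$ and spectral projections $E_a$, and let
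\[
 Z=\sum_{a=1}^pE_a\,(X_N+G^{-1}X_N).
\]
This space has the stated dimension, does not depend on $T$, and contains $X_N$ and $G^{-1}X_N$. It is invariant under $S_0=\sum_a\lambda_aE_a$, and $\|S-S_0\|_G\le1/p$. For $z\in Z$,
\[
 G^{-1}\Lambda(T)z=\ell_2(T)z+\big(\ell_1(T)-\ell_2(T)\big)Sz+G^{-1}\big(\Lambda(T)-\Psi(T)\big)z ,
\]
so this vector has $G$-distance at most $4\|z\|_G/p$ from $Z$. If $\Lambda(T)z\perp Z$, the vector is also $G$-orthogonal to $Z$. Together with (\ref{lower}) this gives
\[
 \frac{\delta^2}{4\sqrt3}\,\|z\|\le\|G^{-1}\Lambda(T)z\|_G\le\frac{4\sqrt3}{p}\,\|z\| .
\]
Since $p>48/\delta^2$, we conclude that $z=0$.
\end{proof}

It remains to realize the modified problem of Lemma~\ref{layer} as a Galerkin discretization of the original one.

\begin{theorem}\label{main}
For every integer $m\ge1$ and every $\eps\in(0,1)$ there is a number $F(m,\eps)$ with the following property. Let $\K$ be a convex set of Hermitian operators on a Hilbert space $X$ that satisfies (\ref{hyp}) and spans a real vector space of dimension at most $m$. Then every finite dimensional subspace $U\ne\{0\}$ is contained in a subspace $X_h$ with
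\[
 \dim X_h\le F(m,\eps)\dim U
 \quad\text{and}\quad
 \gamma(\M;X_h)\ge\gamma-\eps\quad\text{for all }\M\in\K .
\]
\end{theorem}

\begin{proof}
We may assume that $\K$ is nonempty and closed and that $\eps<\gamma$. Let $\cS$ be the span of $\K$ and $I$. Put $k=m+1$ and $\delta=\eps/3$, define $N$ and $p$ by (\ref{numbers}), and set
\[
 \rho=(1+4k^2p)\,k^N,\qquad F(m,\eps)=2p\,k^N\rho^{(1+2/\delta)^k}.
\]
Choose $Y$, of codimension $r$, by Lemma~\ref{saturation}. If $\dim X\le2r$, take $X_h=X$. Otherwise Lemmas~\ref{ranktwo} and \ref{layer} provide $\Lambda$ and $Z$, with $\dim Z\le F(m,\eps)\dim U$.

Each $\ell_i$ is a convex combination of at most $k$ elements of $W(Y)$. Each form $z\mapsto\langle R_isz,sz\rangle$ on $Z$ is a sum of at most $\dim Z$ squared moduli of linear functionals. Hence
\begin{equation}\label{squares}
 \langle\Lambda(T)z,z\rangle=\langle Tcz,cz\rangle+\sum_{\nu=1}^q\omega_\nu(T)\,|g_\nu(z)|^2
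 \quad\text{for all }T\in\cS,\ z\in Z,
\end{equation}
where $q\le2k\dim Z$, $\omega_\nu\in W(Y)$, and the $g_\nu$ are linear functionals that vanish whenever $sz=0$.

We choose unit vectors $y_1,\dots,y_q$ one after the other. The vector $y_\nu$ is required to be orthogonal to $X_N$ and $\cS$-orthogonal to its predecessors. These conditions define a subspace of $Y$ of codimension at most $k^Nr+kq\le\rho r$. By Lemma~\ref{saturation} we can achieve $\|\omega_{y_\nu}-\omega_\nu\|\le\delta$. Define
\[
 Jz=cz+\sum_{\nu=1}^qg_\nu(z)\,y_\nu\qquad\text{and}\qquad X_h=JZ .
\]
For $z\in X_0$ we have $Jz=z$, so $U\subset X_0\subset X_h$. Since $Tcz\in X_N$, all mixed terms vanish in
\[
 \langle TJz,Jz\rangle=\langle Tcz,cz\rangle+\sum_{\nu=1}^q\omega_{y_\nu}(T)\,|g_\nu(z)|^2 .
\]
We compare this with (\ref{squares}), first for $T=I$ and then for $T=\M\in\K$:
\begin{equation}\label{compare}
 \|Jz\|^2=\langle\Lambda(I)z,z\rangle,\qquad
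 \big|\langle\M Jz,Jz\rangle-\langle\Lambda(\M)z,z\rangle\big|\le\delta\,\|Jz\|^2 .
\end{equation}
The operator $\Lambda(I)=c^2+s(R_1+R_2)s$ is positive definite, so $J$ is injective.

By Lemma~\ref{layer}, the compression of $\Lambda(\M)-\mu\Lambda(I)=\Lambda(\M-\mu I)$ to $Z$ is nonsingular for $|\mu|\le\gamma-2\delta$. Thus all eigenvalues of this definite pencil have modulus greater than $\gamma-2\delta$. By (\ref{compare}) and the min-max principle, the Ritz values of $\M$ on $X_h$ differ from them by at most $\delta$. Therefore $\gamma(\M;X_h)\ge\gamma-3\delta$.
\end{proof}

For $\K=\M(\Theta)$ and $m=d+1$ this is (\ref{claim}). The proof gives
\[
 \log F(m,\eps)\le c_0\,\eps^{-4}(1+6/\eps)^{m+1}\log(m+1)
\]
with an absolute constant $c_0$.

\begin{remark}
{\rm
Under the hypotheses of Theorem~\ref{main}, a parameter-independent operator $\mathcal H$ as in Sect.~\ref{intro} need not exist. Take $A=C=0$ and
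\[
 B(\theta)=\begin{bmatrix}1&\theta_1&0\\ i\theta_2&1&\theta_1\\ 0&-i\theta_2&1\end{bmatrix},
 \qquad\theta\in[-2,2]^2 ,
\]
a variant of a classical example of a space of nilpotent matrices. Then $\det B(\theta)=1$, so $\M(\theta)=\M_0+\theta_1\M_1+\theta_2\M_2$ is invertible. Suppose that $\mathcal H^*\M(\theta)$ has a positive definite Hermitian part for all $\theta$. For Hermitian contractions $Y_1$, $Y_2$ consider
\[
 \tfrac12(\M_0\otimes I+\M_1\otimes2Y_1)+\tfrac12(\M_0\otimes I+\M_2\otimes2Y_2).
\]
Diagonalizing $Y_1$ and $Y_2$ separately shows that both terms have a positive definite Hermitian part after multiplication by $\mathcal H^*\otimes I$. So the sum is invertible, and so is its off-diagonal block $B(Y_1,Y_2)$. Eliminating the first and third unknowns from this block leaves $I+i(Y_1Y_2-Y_2Y_1)$. That matrix is singular if $\sqrt2\,Y_1$ and $\sqrt2\,Y_2$ are two different Pauli matrices, a contradiction.
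}
\end{remark}

\section{The case of product spaces}
\label{product}

In this section $C=0$, the set $\Theta\subset\RR^d$ is compact and convex, and $A(\theta)$, $B(\theta)$ are affine in $\theta$. We assume Brezzi's conditions uniformly on $\Theta$:
\[
 \|A(\theta)\|\le\|a\|,\quad \|B(\theta)\|\le\|b\|,\quad
 \gamma(A(\theta);\ker B(\theta))\ge\alpha>0,\quad
 \|B(\theta)^*q\|\ge\beta\|q\|
\]
for all $q\in Q$, where $\beta>0$ and $\alpha\le\|a\|$. For a pair $V_h\times Q_h$ let $\alpha_h$ and $\beta_h$ be the corresponding discrete constants, minimized over $\Theta$. Thus $\alpha_h$ refers to the discrete kernel $\{v\in V_h: B(\theta)v\perp Q_h\}$.

\begin{theorem}\label{mixed}
Let $U\subset V$ and $P\subset Q$ be subspaces of dimension at most $n$, and let $m=d+1$.
\begin{enumerate}
\item
Suppose that $B$ does not depend on $\theta$, and let $\eps\in(0,1)$. Then there are $V_h\supset U$ and $Q_h\supset P$ with
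\[
 \dim V_h\le(F(m,\eps)+2)\,n,\quad \dim Q_h\le2n,\quad
 \alpha_h\ge\alpha-\eps\|a\|,\quad\beta_h\ge\beta .
\]
\item
Suppose that, for all $\theta$, the kernel of $B(\theta)$ is infinite dimensional and $\langle A(\theta)v,v\rangle\ge\alpha\|v\|^2$ on this kernel. Then there are $V_h\supset U$ and $Q_h\supset P$ with
\[
 \dim V_h\le(m^2+m+1)\,n,\quad\dim Q_h\le(m+1)\,n,\quad
 \alpha_h\ge\frac\alpha4,\quad\beta_h\ge\frac{\alpha\beta^2}{8\,\|a\|\,\|b\|}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part let $V_0=\ker B$, and let $B_1$ be the restriction of $B$ to $V_0^\perp$. It is an isomorphism onto $Q$ with $\|B_1^{-1}\|\le1/\beta$. Apply Theorem~\ref{main} to the compressions of $A(\theta)/\|a\|$ to $V_0$ and to the orthogonal projection of $U$ onto $V_0$. Call the resulting space $V_{0,h}$; if the projection is trivial, take $V_{0,h}=\{0\}$. Set
\[
 Q_h=P+BU,\qquad V_h=V_{0,h}+B_1^{-1}Q_h .
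\]
Then $U\subset V_h$ and $BV_h=Q_h$, so the discrete kernel is $V_{0,h}$. This gives the bound for $\alpha_h$. Testing $q\in Q_h$ with $B_1^{-1}q$ gives $\beta_h\ge\beta$.

For the second part let $\cS$ be the span of $I$ and all $A(\theta)$, and let $k=m+1$. We first show that every closed subspace $Y_0\subset V$ of finite codimension contains a unit vector $y$ with
\begin{equation}\label{bubble}
 \langle A(\theta)y,y\rangle\ge\alpha/2\quad\text{for all }\theta\in\Theta .
\end{equation}
We may assume $Y_0\ne V$. Lemma~\ref{saturation}, applied to $Y_0^\perp$ with $\delta=\alpha/(2\|a\|)$ and $\rho=1+k^2$, gives a subspace $Y\subset Y_0$. It meets every $\ker B(\theta)$ nontrivially, so
\[
 \min_{\theta\in\Theta}\ \max_{\ell\in\conv W(Y)}\ell(A(\theta))\ge\alpha .
\]
By the minimax theorem there is one convex combination $\ell=\sum_{j=1}^k\lambda_j\omega_j$, with $\omega_j\in W(Y)$, that satisfies $\ell(A(\theta))\ge\alpha$ for all $\theta$. Lemma~\ref{saturation} yields $\cS$-orthogonal unit vectors $y_j\in Y$ with $\|\omega_{y_j}-\omega_j\|\le\delta$. Then $y=\sum_j\sqrt{\lambda_j}\,y_j$ satisfies (\ref{bubble}).

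Write $B(\theta)=B_0+\sum_{j=1}^d\theta_jB_j$ and define
\[
 Q_h=P+\sum_{j=0}^dB_jU,\qquad U'=\Big(U+\sum_{j=0}^dB_j^*Q_h\Big)\ominus U .
\]
By (\ref{bubble}) we can choose $\dim U'$ unit vectors with that property which are $\cS$-orthogonal to each other and to $U+U'$. Let $\Gamma$ map an orthonormal basis of $U'$ to these vectors. With $\kappa=\|a\|\|b\|/(\alpha\beta)\ge1$ and $\lambda=\sqrt{63}\,\kappa$, put
\[
 V_h=\{u+w+\lambda\Gamma w:\ u\in U,\ w\in U'\}.
\]
The dimension bounds are clear. Fix $\theta$ and omit it from the notation. Since $B^*Q_h\subset U+U'$, we have $B\Gamma w\perp Q_h$. Given $q\in Q_h$, write $B^*q=u+w$ and test with $u+w+\lambda\Gamma w$. This shows $\beta_h\ge\beta/\sqrt{1+\lambda^2}\ge\beta/(8\kappa)$.

Now let $v=u+w+\lambda\Gamma w$ belong to the discrete kernel. Then $B(u+w)\perp Q_h$ and $Bu\in Q_h$, so $\|Bu\|\le\|b\|\|w\|$. Hence $u+w=u_0+e$ with $u_0\in\ker B$ and $\|e\|\le2\|b\|\|w\|/\beta$. Young's inequality gives
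\[
 \langle A(u+w),u+w\rangle\ge\frac\alpha2\|u_0\|^2-\frac{3\|a\|^2}{\alpha}\|e\|^2
 \ge\frac\alpha4\|u+w\|^2-14\,\alpha\kappa^2\|w\|^2 .
\]
The term $\lambda\Gamma w$ adds at least $\frac\alpha2\lambda^2\|w\|^2$. Since $\lambda^2/4\ge14\kappa^2$, we obtain $\langle Av,v\rangle\ge\frac\alpha4\|v\|^2$.
\end{proof}

By \cite[Theorem~1]{KSZ}, Babu\v{s}ka's constant is bounded below by the smallest positive root of $\mu^3-(\|a\|^2+\beta^2)\mu+\alpha\beta^2$. Under the assumptions of the first part, this sharp bound therefore holds for the discrete problems up to an arbitrarily small change of $\alpha$. The leading block may be indefinite on the kernel there, as it is in the Stokes control problem of \cite{KSZ}. The second part concerns the classical setting of constrained minimization. Its vectors $\lambda\Gamma w$ act much like the bubble functions of \cite{ABF}.

\section{On a class of problems without stable discretizations}
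\label{obstruction}

We next show that convexity is needed. The reason is the conservation of inertia along a path, familiar from the theory of spectral flow \cite{phillips}. Inequalities between operators are meant in the sense of quadratic forms on $X$.

\begin{theorem}\label{nogo}
Let $\M(t)$, $t_0\le t\le t_1$, be a weakly continuous path of Hermitian operators, and let $\mathcal N$ be Hermitian with $\M(t_0)\le\mathcal N\le\M(t_1)$. Then
\[
 \min_t\gamma(\M(t);X_h)\le\gamma(\mathcal N;X_h)
\]
for every finite dimensional subspace $X_h\neq\{0\}$.
\end{theorem}

\begin{proof}
Let $g$ be the left-hand side and assume $g>0$. The ordered Ritz values $\mu_j(t)$ of $\M(t)$ are continuous and avoid $(-g,g)$, so each of them stays on one side of this interval. The $j$-th Ritz value of $\mathcal N$ lies between $\mu_j(t_0)$ and $\mu_j(t_1)$, and hence on the same side.
\end{proof}

Suppose that a path-connected family has a sequence of uniformly stable Galerkin spaces that approximates every element of $X$. By Theorem~\ref{nogo} and passage to the limit, every segment between two comparable members of the family consists of well-posed problems. So convexity of the set of well-posed problems is forced in semidefinite directions.

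For an example in which this fails, let $V=Q=\ell^2$ with unit vectors $e_0,e_1,\dots$. Let $S$ be the shift $Se_j=e_{j+1}$, and let $E$ be the orthogonal projection onto the span of $e_0$. We use a version of the charge pump of Thouless \cite{thouless}:
\[
 \M(\theta)=\begin{bmatrix}\theta_1I&\theta_2I+\theta_3S^*\\ \theta_2I+\theta_3S&-\theta_1I+\theta_4E\end{bmatrix},
 \quad
 \theta(t)=\begin{cases}(\cos t,\ \sin t,\ 0,\ 0),&0\le t\le\pi,\\
 (\cos t,\ 0,\ \sin t,\ 1+\cos t),&\pi\le t\le2\pi .\end{cases}
\]
For $t\le\pi$ the operator is a reflection on each plane spanned by $(e_j,0)$ and $(0,e_j)$. For $t\ge\pi$ it fixes $\hat e=(0,e_0)$ and is a reflection on each plane spanned by $(e_j,0)$ and $(0,e_{j+1})$. Thus
\[
 \|\M(\theta(t))\|=\gamma(\M(\theta(t)))=1\quad\text{for all }t .
\]
The end points are $\operatorname{diag}(I,-I)$ and $\operatorname{diag}(I,-I+2E)$. Their mean $\mathcal N$ has norm one and satisfies $\mathcal N\hat e=0$. Let $\eta=\dist(\hat e,X_h)<1$. Applying $\mathcal N$ to the projection of $\hat e$ onto $X_h$, we find from Theorem~\ref{nogo} that
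\[
 \min_t\gamma(\M(\theta(t));X_h)\le\frac{\eta}{\sqrt{1-\eta^2}} .
\]
No sequence of finite dimensional spaces that approximates the single vector $\hat e$ is uniformly stable. Here $\M$ is linear in $\theta$ and the parameter set is a compact arc, so convexity is the only hypothesis of Theorem~\ref{main} that is violated.

A simpler example with nonaffine dependence is the form $\int_0^1\operatorname{sign}(t-x)\,u'\,\overline{v'}\,dx$, $0\le t\le1$, on $\{u\in H^1(0,1):u(0)=0\}$ with the norm $\|u'\|_{L^2}$. Its inf-sup constant is 1 for all $t$. Theorem~\ref{nogo} with $\mathcal N=0$ shows that every Galerkin matrix is singular for some position $t$ of the interface.

\section{Application to parameter-dependent problems}
\label{applications}

\subsection{Parameter-dependent norms}

Robust preconditioners are usually derived from inner products $\langle\cP(\theta)\,\cdot,\cdot\rangle$ that depend on the parameters. The convergence analysis of MINRES then rests on an inclusion of the spectrum of $\cP^{-1}\M$ in two intervals. Such inclusions can be inherited as well.

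\begin{theorem}\label{norms}
Let $\M(\theta)$ and $\cP(\theta)$ be Hermitian and affine on a compact convex set $\Theta\subset\RR^d$, with $\underline c\,I\le\cP(\theta)\le\overline c\,I$ and $\underline c>0$. Suppose that the spectrum of $\cP(\theta)^{-1}\M(\theta)$ lies in $[\mu_1,\mu_2]\cup[\mu_3,\mu_4]$ for all $\theta$, where $\mu_1\le\mu_2<\mu_3\le\mu_4$. Let $0<2\eps<\mu_3-\mu_2$. Then every finite dimensional $U\neq\{0\}$ is contained in a space $X_h$ on which all eigenvalues of the discrete pencils lie in
\[
 [\mu_1,\mu_2+\eps]\cup[\mu_3-\eps,\mu_4].
\]
The ratio $\dim X_h/\dim U$ is bounded in terms of $d$, $\eps/(\mu_4-\mu_1)$ and $\overline c/\underline c$.
\end{theorem}

\begin{proof}
After subtracting a multiple of $\cP(\theta)$ from $\M(\theta)$, we may assume $\mu_3=-\mu_2=g$. Let $\K$ be the convex hull of the operators $\M(\theta)-\mu\cP(\theta)$ with $\theta\in\Theta$ and $|\mu|\le g-\eps$. It spans a space of dimension at most $2d+2$. By affinity, each $T\in\K$ has the form $\M(\theta)+E$ with $\theta\in\Theta$ and
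\[
 -(g-\eps)\cP(\theta)\le E\le(g-\eps)\cP(\theta).
\]
Hence $\gamma(T)\ge\eps\underline c$ and $\|T\|\le2(\mu_4-\mu_1)\overline c$. After scaling, Theorem~\ref{main} gives a space $X_h$ on which all $T\in\K$ are nonsingular. So no discrete eigenvalue lies in $[-g+\eps,g-\eps]$. The outer bounds $\mu_1$ and $\mu_4$ hold on every subspace, since they are bounds for a Rayleigh quotient.
\end{proof}

The intervals do not depend on the size of the parameter range. The bound for the dimension does, through $\overline c/\underline c$.

\subsection{Convergent schemes and reduced bases}

The number of parameters need not be finite. The next theorem covers, for example, well-posed Hermitian families $\M_0+\sum_j\theta_j\M_j$ with $|\theta_j|\le1$ and $\sum_j\|\M_j\|<\infty$.

\begin{theorem}\label{rb}
Let $\K$ be a nonempty, norm compact, convex set of invertible Hermitian operators on $X\ne\{0\}$, and let $\gamma=\min_{\M\in\K}\gamma(\M)$.
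\begin{enumerate}
\item
For $0<\eps<\gamma$ there is a number $F$, depending only on $\K$ and $\eps$, with the following property. Every finite dimensional $U\ne\{0\}$ lies in a space $X_h$ with $\dim X_h\le F\dim U$ and $\gamma(\M;X_h)\ge\gamma-\eps$ on $\K$. For all $\M\in\K$ and $f\in X$, the Galerkin approximation $x_h\in X_h$ of $x=\M^{-1}f$ satisfies
\begin{equation}\label{cea}
 \|x-x_h\|\le\frac{\|\M\|}{\gamma-\eps}\,\dist(x,U).
\end{equation}
\item
If $X$ is separable, there are nested finite dimensional spaces $X^{(j)}$ with dense union such that $\gamma(\M;X^{(j)})\ge\gamma-1/j$ for all $\M\in\K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose a finite $\eps/2$-net in $\K$. Its convex hull is contained in $\K$, and we apply Theorem~\ref{main} to it, after scaling, so that the loss is at most $\eps/2$. Since $|\gamma(\M;X_h)-\gamma(\M';X_h)|\le\|\M-\M'\|$, the stability bound follows. By \cite{XZ}, the Galerkin error is at most $\|\M\|/\gamma(\M;X_h)$ times $\dist(x,X_h)$, which gives (\ref{cea}). For the second part, apply the first one repeatedly, each time adding the next vector of a dense sequence to the previous space.
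\end{proof}

Let $d_n$ be the Kolmogorov $n$-width of a compact set of solutions, see \cite{CD}. Choose $U$ so that all these solutions are within $2d_n$ of it. Then (\ref{cea}) shows that a Galerkin reduced model of dimension at most $Fn$ has an error of at most $2d_n\max_{\K}\|\M\|/(\gamma-\eps)$. Every algebraic rate of decay of the widths is therefore attained by a Hermitian Galerkin model with parameter-independent spaces.

\section{Concluding Remarks}

For compact convex families of Hermitian problems, well-posedness alone guarantees that uniformly stable Galerkin spaces exist. They can be chosen with a bounded increase of the dimension and an arbitrarily small loss in Babu\v{s}ka's constant. For nonconvex families they may not exist at all.

Three questions remain open. First, our bound for $F(m,\eps)$ is far too large for computations, and the spaces have no local basis. An operator $\mathcal H$ as in \cite{KSZ} gives the factor 2 when it is available, and we do not know the true size of $F$. Second, if $B$ varies and $A$ is indefinite on its kernel, we obtain stable subspaces of $V\times Q$ but have not shown that they can be chosen as products. Third, Theorem~\ref{norms} covers compact parameter ranges only, and not singular limits in which the norms $\cP(\theta)$ degenerate.

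\section*{Appendix}

We prove (\ref{loc}) by the usual localization with a quadratic partition of unity, see \cite{CFKS}. A sequence $(\phi_j)$ is identified with the operator that multiplies layer $j$ by $\phi_j$. If $R$ is block tridiagonal, its block subdiagonal and its block superdiagonal each have norm at most $\|R\|$. Therefore
\begin{equation}\label{comm}
 \|\phi R-R\phi\|\le2\,\|R\|\,\max_j|\phi_{j+1}-\phi_j| .
\end{equation}

Let $T\in\K_1$. Both $T$ and $\Phi(T)$ are block tridiagonal, with $\|T\|\le2$ and $\|\Phi(T)\|\le4$. The sequences $c$, $s$ and $s^2$ have increments at most $\pi/(2N)$. So (\ref{comm}) shows that $R=c^2T+s^2\Phi(T)$ satisfies
\begin{equation}\label{a1}
 \|cTc+s\Phi(T)s-R\|\le6\pi/N\le6\pi/L .
\end{equation}

For integers $a\ge0$ define
\[
 \phi^a_j=\begin{cases}\cos\dfrac{\pi(j-aL)}{2L},&|j-aL|\le L,\\[1ex] 0,&\text{otherwise},\end{cases}
 \qquad R^a=(1-s_{aL}^2)\,T+s_{aL}^2\,\Phi(T).
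\]
Then $\sum_a(\phi^a)^2=I$ and $\|R^a\|\le4$, and (\ref{homotopy}) gives $\gamma(R^a)\ge\delta^2$. For $x\in X$ we write
\[
 \phi^aRx=R^a\phi^ax+(\phi^aR^a-R^a\phi^a)x+(s^2-s_{aL}^2)\,\phi^a\,(\Phi(T)-T)x
\]
and take the square root of the sum over $a$ of the squared norms. The left-hand side gives $\|Rx\|$. The three terms on the right are estimated as follows.

The first term gives at least $\delta^2\|x\|$.

The commutator in the second term has norm at most $4\pi/L$ by (\ref{comm}). It involves only the components of $x$ in the layers with $|j-aL|\le L$, and each layer occurs for at most three values of $a$. So this term gives at most $4\sqrt3\,\pi\|x\|/L\le7\pi\|x\|/L$.

On the support of $\phi^a$ we have $|s_j^2-s_{aL}^2|\le\pi L/(2N)=\pi/(2L)$, and $\|\Phi(T)-T\|\le6$. So the third term gives at most $3\pi\|x\|/L$.

Combining these bounds with (\ref{a1}) and $L\ge102/\delta^2$, we obtain
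\[
 \|(cTc+s\Phi(T)s)x\|\ge\Big(\delta^2-\frac{16\pi}{L}\Big)\|x\|\ge\frac{\delta^2}{2}\|x\| ,
\]
which is (\ref{loc}).

\end{document}
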